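\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sign}}

\allowdisplaybreaks

\begin{document}

\title{Entropy Rate Convergence of Quantised and Noisy Long Range Dependent Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the standard Gaussian models of long range dependence, the conditional entropy given $n$ past values exceeds the entropy rate by asymptotically $(2H-1)^2/(8n)$, where $H$ is the Hurst parameter. Recorded data are usually rounded, thresholded or noisy. Does discarding information in this way speed up the convergence?

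We consider stationary Gaussian processes whose spectral density is $|1-e^{i\lambda}|^{1-2H}$ times a positive $C^2$ function, with $1/2<H<1$, observed through an arbitrary memoryless channel. This includes Fractional Gaussian Noise and invertible ARFIMA processes. We show that the output obeys the same law, with the same constant, if and only if the channel is not symmetric under a change of sign of its input. In particular, the Shannon entropy of $n$ consecutive signs is $nh+\frac18(2H-1)^2\log n+c+o(1)$. For symmetric channels, such as the absolute value, we show that the information between the past and the next $n$ outputs grows at most like a strictly smaller multiple of $\log n$. If $H>3/4$ and the output depends on the input at all, the growth is still of order $\log n$.
\end{abstract}

\section{Introduction}

The entropy rate of a stationary process is the cost per symbol of coding it with access to the whole past. A coder that remembers only $n$ symbols pays more. Its smallest possible overhead, $\delta_n$, is the gap between the conditional entropy and the entropy rate. The sum $E_n=\delta_0+\dots+\delta_{n-1}$ is the mutual information between the past and the next $n$ values, and its limit is the excess entropy \citep{crutchfield2003}.

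Following \citet{li2006} and \citet{ding2016}, \citet{feutrill2021} proposed to characterise long range dependent (LRD) Gaussian processes through these quantities. They argued that the excess entropy is infinite, and gave the rate $\delta_n=O((1-2H)^2\log(n)/n)$, where $H$ is the Hurst parameter. For the usual Gaussian models the logarithm can be removed. The order $1/n$ is due to \citet{ibragimov1968}, and
\begin{equation}\label{eq:law}
\delta_n\sim\frac{\kappa}{n},\qquad \kappa=\frac{(2H-1)^2}{8},
\end{equation}
follows from the Toeplitz determinant asymptotics of \citet{widom1973}. Finer prediction results were obtained by \citet{inoue2008} for ARFIMA processes and by \citet{chigansky2025} for Fractional Gaussian Noise (FGN); see also \citet{song2026}.

All of these results concern linear prediction, which determines entropy when the observations are Gaussian. Once the process has been quantised, the entropy is no longer a determinant, and even the entropy rate has to be approximated \citep{magland2026}. For functions of finite Markov chains with positive transition probabilities the convergence is exponential \citep{birch1962}. We know of no previous exact rate for a quantised LRD Gaussian process.

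We first ask, \textit{``Can quantisation or noise improve on the rate~\eqref{eq:law}?''} Throughout, the input is a zero mean Gaussian process with spectral density $|1-e^{i\lambda}|^{1-2H}g(\lambda)$, where $1/2<H<1$ and $g$ is positive and $C^2$. It is passed through a memoryless channel. We call the channel symmetric if the inputs $x$ and $-x$ give the same output distribution. Theorem~\ref{thm:main} shows that, for every channel that is not symmetric, the output satisfies
\[
E_n=\kappa\log n+c+o(1),\qquad \delta_n\sim\frac{\kappa}{n}.
\]
So $\kappa/n$ is an asymptotic lower bound on the overhead of every coder of memory $n$, however coarse the quantiser or strong the noise. The autocovariance of the output plays no role: it may be summable, or zero at every non-zero lag.

We then ask, \textit{``How far does this universality extend?''} Theorem~\ref{thm:gap} shows that it fails for every symmetric channel, since $\limsup E_n/\log n$ is then below $\kappa$ by an amount bounded away from zero over all such channels. Theorem~\ref{thm:positive} shows that for $H>3/4$ the growth is nevertheless of order $\log n$, unless the output is independent of the input.

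Several ideas in the proofs have earlier sources. Replacing a sum of non-linear functions of an LRD process by its leading Hermite term is the reduction principle of \citet{taqqu1975}. \citet{bai2016} used a further transformation of the output to lower its Hermite rank, and we do this with several outputs at once. \citet{bialek2001} emphasised that the divergent part of $E_n$ is unchanged by invertible local recoding. \citet{nahum2025} discuss, by renormalisation group methods, when imprecise measurements of a critical field determine its large scale structure. Our argument for symmetric channels is a second moment version of the comparison of energy and entropy of domain walls in \citet{thouless1969}.

\section{Background}

We write $[a,b)$ for a set of consecutive integers and call it a block. For $S\subset\mathbb{Z}$ we write $X_S=(X_t)_{t\in S}$, and $X_{<0}$ for the past. The constants $C<\infty$ and $c>0$ in inequalities may change from line to line. They may depend on the process and the channel, but not on the blocks involved.

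\subsection{Long range dependence}

Let $\omega(\lambda)=|1-e^{i\lambda}|$. We normalise the spectral density $f$ so that the autocovariance is $\gamma(k)=\frac{1}{2\pi}\int_{-\pi}^{\pi}e^{ik\lambda}f(\lambda)\,d\lambda$.

\begin{definition}
A zero mean stationary Gaussian process $X=\{X_t\}_{t\in\mathbb{Z}}$ is regular with parameter $d\in(-1/2,1/2)$ if $f=\omega^{-2d}g$, where $g$ is even, $2\pi$-periodic, strictly positive and twice continuously differentiable. If $d>0$ we call it a regular LRD process, and put
\[
H=d+\tfrac12,\qquad \alpha=1-2d,\qquad \kappa=\tfrac12d^2 .
\]
\end{definition}

Stationary invertible ARFIMA$(p,d,q)$ processes are regular. So is FGN with $H>1/2$, for which $g$ is a multiple of $\omega^{2+2d}\sum_j|\lambda+2\pi j|^{-2-2d}$ \citep{beran1994}. We allow negative $d$ because we will use the process with spectral density $1/f$, which is regular with parameter $-d$.

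A regular LRD process satisfies
\begin{equation}\label{eq:cov}
\gamma(k)\sim c_\gamma k^{-\alpha},\qquad c_\gamma>0 .
\end{equation}
Indeed, this holds for the ARFIMA$(0,d,0)$ autocovariance $\gamma_0$, and $\gamma(k)=\sum_j\hat g(j)\gamma_0(k-j)$ with $\hat g(j)=O(j^{-2})$. The terms with $|j|\le k/2$ give $(g(0)+o(1))\gamma_0(k)$ and the others give $O(1/k)$.

For finite $S$, let $\Gamma_S(f)$ be the covariance matrix of $X_S$. We use the following case of the Fisher--Hartwig formula.

\begin{theorem}[{\citealp{widom1973}}]\label{thm:widom}
For a regular process there is a real constant $c_f$ such that
\[
\log\det\Gamma_{[0,n)}(f)=\frac{n}{2\pi}\int_{-\pi}^{\pi}\log f\,d\lambda+d^2\log n+c_f+o(1).
\]
\end{theorem}

The map $X_t\mapsto e^{it\lambda}$ identifies the closed linear span of the process, with complex coefficients, with $L^2(f\,d\lambda/2\pi)$. We denote its norm by $\|\cdot\|$. Let $\cH_S$ be the closed span of $X_S$, and $P_S$ the orthogonal projection onto it. For a block $B$, let $\Pi_B$ be the operator that keeps the Fourier coefficients with index in $B$ and deletes the others. Thus $\Pi_B\sum_tu_tX_t=\sum_{t\in B}u_tX_t$.

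\begin{theorem}[{\citealp{hunt1973}}]\label{thm:trunc}
For each $a_0<1$, the operators $\Pi_B$ are bounded on $L^2(\omega^a\,d\lambda)$, uniformly over blocks $B$ and over $|a|\le a_0$.
\end{theorem}

If $v\in\cH_B$ and $w\in\cH_{B^c}$ then $\Pi_B(v-w)=v$, so $\|v\|\le C\|v-w\|$. Hence, for a regular process, there is $\varrho<1$ such that for all blocks $B$,
\begin{equation}\label{eq:angle}
|\langle v,w\rangle|\le\varrho\|v\|\|w\|,\qquad v\in\cH_B,\ w\in\cH_{B^c}.
\end{equation}

We also use standard properties of the Wiener chaos expansion \citep{janson1997}. In particular, suppose that the largest correlation between two Gaussian spaces is $\rho$. Then functions of them whose expansions start at order $m$ have correlation at most $\rho^m$ in absolute value. For two windows of fixed length at lag $k$ in a regular LRD process, $\rho=O(k^{-\alpha})$ by~\eqref{eq:cov}.

\subsection{Channels and entropy rate}

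\begin{definition}
A memoryless channel is a Markov kernel $\mathsf{K}$ from $\mathbb{R}$ to a standard Borel space. Given $X$, its outputs $Y_t$ are independent with distributions $\mathsf{K}(X_t,\cdot)$. The channel is symmetric if $\mathsf{K}(x,\cdot)=\mathsf{K}(-x,\cdot)$ for almost every $x$, and asymmetric otherwise. It is trivial if $\mathsf{K}(x,\cdot)$ is the same for almost every $x$.
\end{definition}

The pair $(X,Y)$ is stationary, and its distribution is invariant under time reversal. To cover discrete and continuous outputs together we work with mutual information, in nats. We use the chain rule, the data processing inequality, and continuity along increasing families of variables \citep{gray2011}.

\begin{definition}
The entropy gap and the partial excess entropy of $Y$ are
\[
\delta_n(Y)=I\big(Y_n;Y_{<0}\mid Y_{[0,n)}\big),\qquad
E_n(Y)=I\big(Y_{<0};Y_{[0,n)}\big)=\sum_{j=0}^{n-1}\delta_j(Y).
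\]
\end{definition}

By Kolmogorov's formula for the Gaussian entropy rate and Theorem~\ref{thm:widom},
\begin{equation}\label{eq:gauss}
E_n(X)=\kappa\log n+\tfrac12c_f+o(1).
\end{equation}
Data processing gives $E_n(Y)\le E_n(X)<\infty$. By stationarity,
\[
\delta_n(Y)=I(Y_0;Y_{<0})-I(Y_0;Y_{[-n,0)}),
\]
so $\delta_n(Y)$ is non-increasing in $n$. If $Y_0$ has finite Shannon or differential entropy, denoted $h(\cdot)$ in both cases, and $h_Y$ is the entropy rate, then
\[
\delta_n(Y)=h(Y_n\mid Y_{n-1},\dots,Y_0)-h_Y,\qquad E_n(Y)=h(Y_0,\dots,Y_{n-1})-nh_Y .
\]

\section{Prediction from a finite block for regular processes}

In this section $X$ is regular with any $d\in(-1/2,1/2)$. We show that what a block knows about the remote past is carried by its low frequencies. To measure this, for $\varepsilon>0$ define
\[
\|v\|_\varepsilon^2=\|\omega^\varepsilon v\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|v|^2\omega^{2\varepsilon}f\,d\lambda .
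\]
Let $e_t$ be the normalised innovations of $X$. Since $\log f$ is integrable, $\{e_s\}_{s\le t}$ is an orthonormal basis of $\cH_{(-\infty,t]}$.

\begin{lemma}\label{lem:innov}
There is $\varepsilon_0\in(0,1/2-|d|)$ such that, for each $\varepsilon\in(0,\varepsilon_0]$,
\[
\|P_Be_{-m}\|_\varepsilon^2\le Cm^{-1-2\varepsilon}
\]
for all $m\ge1$ and all blocks $B\subset[0,\infty)$.
\end{lemma}

\begin{proof}
We first show that, for small $\varepsilon$ and all $\psi\in L^2(f)$,
\begin{equation}\label{eq:weighted}
\|P_B\psi\|_\varepsilon\le3\|\psi\|_\varepsilon .
\end{equation}
For complex $z$ with $|z|\le\frac12(\frac12-|d|)$, consider the finite rank operator $A_z=\omega^z\Pi_B\omega^{-z}$ on $L^2(f)$. It is analytic in $z$. Its norm is that of $\Pi_B$ on $L^2(\omega^{2\operatorname{Re}z}f)$, which is bounded uniformly in $z$ and $B$ by Theorem~\ref{thm:trunc}. By Cauchy's estimate we can choose $\varepsilon_0$, independent of $B$, so that $\|A_\varepsilon-A_{-\varepsilon}\|\le1/2$ for $\varepsilon\le\varepsilon_0$.

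Let $v=P_B\psi$. Since $v-\psi\perp\cH_B$ and $A_\varepsilon\omega^\varepsilon v=\omega^\varepsilon v$,
\begin{align*}
\langle v-\psi,\omega^{2\varepsilon}v\rangle
&=\langle v-\psi,\omega^{2\varepsilon}v-\Pi_B\omega^{2\varepsilon}v\rangle\\
&=\langle\omega^\varepsilon(v-\psi),(A_\varepsilon-A_{-\varepsilon})\omega^\varepsilon v\rangle .
\end{align*}
Therefore $\|v\|_\varepsilon^2\le\|\psi\|_\varepsilon\|v\|_\varepsilon+\frac12(\|v\|_\varepsilon+\|\psi\|_\varepsilon)\|v\|_\varepsilon$, which gives~\eqref{eq:weighted}.

As $P_B=P_BP_{[0,\infty)}$, it remains to bound $\|P_{[0,\infty)}e_{-m}\|_\varepsilon$. Let $b_k$ be the Fourier coefficients of $\log g$. They satisfy $\sum_{k\ge1} k|b_k|<\infty$, because $\log g$ is $C^2$. The outer function with $|D|^2=f$ on the circle is
\[
D(z)=(1-z)^{-d}\exp\Big(\tfrac12b_0+\sum_{k\ge1}b_kz^k\Big).
\]
We have $e_t=e^{it\lambda}/\overline D$, and multiplication by $D$ maps $\cH_{[0,\infty)}$ isometrically onto the Hardy space. With $\theta=D/\overline D$, it follows that
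\[
\|P_{[0,\infty)}e_{-m}\|_\varepsilon^2=\frac1{2\pi}\int_{-\pi}^{\pi}\omega^{2\varepsilon}\Big|\sum_{j\ge m}\hat\theta(j)e^{ij\lambda}\Big|^2d\lambda .
\]
For $0<\lambda<2\pi$ we have $\theta=\exp\big(id(\pi-\lambda)+2i\sum_{k\ge1}b_k\sin k\lambda\big)$, which extends to a $C^1$ function on $[0,2\pi]$. Integration by parts gives $\hat\theta(j)=(\beta+\beta_j)/j$, with $\beta$ constant and $\sum|\beta_j|^2<\infty$.

The terms $\beta_j/j$ contribute $O(m^{-2})$. The function $T_m=\sum_{j\ge m}e^{ij\lambda}/j$ satisfies $\int|T_m|^2\le C/m$, and $|T_m|\le2/(m\omega)$ by summation by parts. Hence
\[
\int_{-\pi}^{\pi}\omega^{2\varepsilon}|T_m|^2d\lambda\le Cm^{-1-2\varepsilon}+\frac{C}{m^2}\int_{1/m}^{\pi}\lambda^{2\varepsilon-2}d\lambda\le Cm^{-1-2\varepsilon}.\qedhere
\]
\end{proof}

\begin{remark}
Conjugation by an analytic family of weights goes back to \citet{coifman1976}. \citet{alexis2022} use the continuity of weighted operators to obtain related uniform estimates for orthogonal polynomials.
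\end{remark}

The next consequence will be needed for symmetric channels.

\begin{lemma}\label{lem:sep}
Let $0<\varepsilon\le\varepsilon_0$. If the blocks $S$ and $S'$ are at distance $k\ge1$, then the canonical correlations $\rho_i$ between $X_S$ and $X_{S'}$ satisfy
\[
\sum_i\rho_i^2\le C(|S|/k)^{2\varepsilon},\qquad\text{and}\qquad I(X_S;X_{S'})\le C(|S|/k)^{2\varepsilon}.
\]
\end{lemma}

\begin{proof}
By translation and time reversal, take $S=[0,m)$ and $S'\subset(-\infty,-k]$. We claim that $\|v\|\le Cm^\varepsilon\|v\|_\varepsilon$ for $v\in\cH_S$. The range $|\lambda|\ge1/m$ is immediate. For $|\lambda|<1/m$, write $v$ as its own convolution with the Dirichlet kernel of $S$. The Cauchy--Schwarz inequality gives
\[
|v(\lambda)|^2\le C\|v\|_\varepsilon^2\int_{-\pi}^{\pi}\min(m,|\nu|^{-1})^2|\nu|^{2d-2\varepsilon}d\nu\le Cm^{1-2d+2\varepsilon}\|v\|_\varepsilon^2 .
\]
Since $\int_{|\lambda|<1/m}f\le Cm^{2d-1}$, the claim follows.

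Now $\sum\rho_i^2$ is the squared Hilbert--Schmidt norm of $P_SP_{S'}$. By Lemma~\ref{lem:innov},
\[
\sum_i\rho_i^2\le\sum_{j\ge k}\|P_Se_{-j}\|^2\le Cm^{2\varepsilon}\sum_{j\ge k}j^{-1-2\varepsilon}\le C(m/k)^{2\varepsilon}.
\]
Finally, $I(X_S;X_{S'})=-\frac12\sum\log(1-\rho_i^2)$, and $\rho_i\le\varrho<1$ by~\eqref{eq:angle}.
\end{proof}

\section{Recovering linear statistics from an asymmetric channel}

From now on $X$ is a regular LRD process, and we fix $\varepsilon\le\varepsilon_0$ with $0<\varepsilon<d$. Rescaling the input of the channel, we may assume that $\gamma(0)=1$.

For the sign quantiser a single output is correlated with its input. For a general asymmetric channel, every function of $Y_0$ may be uncorrelated with $X_0$. We show that a product of finitely many outputs always responds to the level of the input.

\begin{lemma}\label{lem:level}
If the channel is asymmetric, there are $r\ge1$ and a bounded zero mean variable $F(Y_0,\dots,Y_{r-1})$ whose orthogonal projection onto $\cH_{\mathbb{Z}}$ is $\sum_{j=0}^{r-1}c_jX_j$ with $\sum_jc_j=1$.
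\end{lemma}

\begin{proof}
The output $\sigma$-field is countably generated. Hence there is a bounded $\phi$, with $\E\phi(Y_0)=0$, such that $q(x)=\E[\phi(Y_0)\mid X_0=x]$ is not almost everywhere even. Let $a_m=\E[q(X_0)\mathrm{He}_m(X_0)]$, where $\mathrm{He}_m$ is the monic Hermite polynomial. Let $p\ge1$ be the least index with $a_p\neq0$, and $s$ the least odd index with $a_s\ne0$.

Consider $\prod_{i=0}^{s-1}\phi(Y_{ik})$ for a large integer $k$. Its conditional mean given $X$ is $\Psi(Z)=\prod_iq(Z_i)$, where $Z_i=X_{ik}$. Let $\Sigma$ be the covariance matrix of $Z$, with off-diagonal entries $\rho=(\rho_{ij})_{i<j}$, and let $\varphi_\rho$ be the density of $Z$. The coefficients of the linear projection are $\Sigma^{-1}\E[Z\Psi(Z)]$, so their sum is
\[
\Lambda(\rho)=\frac{\partial}{\partial\tau}\Big|_{\tau=0}\int\Psi(z)\varphi_\rho(z-\tau\mathbf 1)\,dz .
\]
It suffices to find $k$ with $\Lambda(\rho)\neq0$, since we can then centre and rescale. If $s=1$ then $\Lambda=a_1\ne0$, so suppose that $s\ge3$.

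As $\Psi$ is bounded, $\Lambda$ is smooth near $\rho=0$. Index the monomials $\prod_{i<j}\rho_{ij}^{n_{ij}}$ by loopless multigraphs on $s$ vertices, and let $n_j$ be the degree of vertex $j$. By the identity $\partial\varphi_\rho/\partial\rho_{ij}=\partial^2\varphi_\rho/\partial z_i\partial z_j$, the corresponding Taylor coefficient of $\Lambda$ at $0$ is
\begin{equation}\label{eq:diagram}
\frac{1}{\prod_{i<j}n_{ij}!}\sum_{i}\prod_{j}a_{n_j+\mathbf{1}\{j=i\}} .
\end{equation}
If the multigraph has $N$ edges, the indices in each product sum to $2N+1$, so one of them is odd. In a non-zero product that index is at least $s$, and all the others are at least $p$. Thus $N\ge N_0=(s-1)(p+1)/2$. When $N=N_0$, every non-zero product equals $a_sa_p^{s-1}$.

Such a product occurs. Join vertex $0$ once to each of the other $s-1$ vertices, split those vertices into pairs, join each pair by $p-1$ edges, and take $i=0$ in~\eqref{eq:diagram}. Therefore
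\[
\Lambda(\rho)=a_sa_p^{s-1}Q(\rho)+O(|\rho|^{N_0+1}),
\]
where $Q$ is a non-zero homogeneous polynomial of degree $N_0$ with non-negative coefficients. By~\eqref{eq:cov}, $k^\alpha\rho_{ij}\to c_\gamma(j-i)^{-\alpha}>0$. So $k^{\alpha N_0}\Lambda(\rho)$ has a non-zero limit as $k\to\infty$.
\end{proof}

This statistic can stand in for $X_t$ in any linear combination, with an error that is small at low frequencies.

\begin{lemma}\label{lem:emulate}
If the channel is asymmetric, then for every block $B$ and every real $v\in\cH_B$ there is a function $\tilde v$ of $Y_B$ with $\E(v-\tilde v)^2\le C\|v\|_\varepsilon^2$.
\end{lemma}

\begin{proof}
Put $\tilde X_t=F(Y_t,\dots,Y_{t+r-1})$ and $\eta_t=\tilde X_t-X_t$. We claim that $\eta$ has a spectral density bounded by $C\omega^{2\varepsilon}f$. Note that $\omega^{2\varepsilon}f$ is bounded below, since $\varepsilon<d$. Choose an integer $m_0>1/\alpha$, and split $\eta$ into the following mutually orthogonal stationary processes.
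\begin{itemize}
\item The process $\tilde X_t-\E[\tilde X_t\mid X]$ is uncorrelated at lags $r$ and above. Its spectral density is bounded.
\item The first chaos of $\E[\tilde X_t\mid X]$, minus $X_t$, has spectral density $|\sum_jc_je^{ij\lambda}-1|^2f$. This is at most $C\omega^2f$, because $\sum_jc_j=1$.
\item For $2\le m<m_0$, the $m$th chaos is a finite combination of Wick products of $m$ shifts of $X$. Its spectral density is at most a constant times the convolution power $f^{*m}$. Now $f*f$ is $O(\omega^{1-4d})$, $O(\log(4/\omega))$ or $O(1)$, according as $d$ is above, equal to or below $1/4$. In each case $f*f\le C\omega^{2\varepsilon}f\le Cf$, since $\varepsilon<\min(d,\frac12-d)$. By induction $f^{*m}\le C\omega^{2\varepsilon}f$.
\item The sum of the remaining chaoses has autocovariance $O(k^{-m_0\alpha})$. This is summable, so the spectral density is bounded.
\end{itemize}
This proves the claim.

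Let $v=\sum_{t\in B}u_tX_t$, and let $B'$ be the set of $t$ with $[t,t+r)\subset B$. Define $\tilde v=\sum_{t\in B'}u_t\tilde X_t$. Then
\[
v-\tilde v=-\sum_{t\in B}u_t\eta_t+\sum_{t\in B\setminus B'}u_t\tilde X_t .
\]
The first sum has variance at most $C\|v\|_\varepsilon^2$, by the claim. The second has fewer than $r$ terms, and $u_t^2\le\frac1{2\pi}\int|v|^2d\lambda\le C\|v\|_\varepsilon^2$.
\end{proof}

\section{Entropy rate convergence for asymmetric channels}

We now bound the information about the past that is lost in the channel. We also need to know that the loss occurs close to the boundary between past and future. For $0\le R<n$ define
\[
L(R,n)=I\big(X_{<0};X_{[R,n)}\mid X_{[0,R)},Y_{[R,n)}\big).
\]
This is the loss when the first $R$ values are seen exactly and the others are seen through the channel.

\begin{lemma}\label{lem:loss}
If the channel is asymmetric, then
\[
\sup_nL(0,n)<\infty\qquad\text{and}\qquad\lim_{R\to\infty}\sup_{n>R}L(R,n)=0 .
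\]
\end{lemma}

\begin{proof}
Let $\mathbf e=(e_{-1},\dots,e_{-M})$ and $\mu_m=P_{[0,n)}e_{-m}$. Then $\mathbf e=\mu+Z$, where $Z$ is Gaussian and independent of $(X_{[0,n)},Y_{[0,n)})$. By~\eqref{eq:angle}, the eigenvalues of its covariance matrix $\Sigma$ are at least $1-\varrho^2$.

Write $\mathcal O=(X_{[0,R)},Y_{[R,n)})$. Apply Lemma~\ref{lem:emulate} to $v_m=\Pi_{[R,n)}\mu_m$, and set $\tilde\mu_m=\Pi_{[0,R)}\mu_m+\tilde v_m$. This is a function of $\mathcal O$. Entropy is at most cross entropy, so comparison with the $\mathcal N(\tilde\mu,\Sigma)$ density gives
\[
h(\mathbf e\mid\mathcal O)\le h(Z)+\tfrac12\E\big[(\mu-\tilde\mu)^{\mathsf T}\Sigma^{-1}(\mu-\tilde\mu)\big].
\]
Also $h(\mathbf e\mid\mathcal O,X_{[R,n)})=h(Z)$. Subtracting, and letting $M\to\infty$, we obtain
\begin{equation}\label{eq:loss}
L(R,n)\le C\sum_{m\ge1}\big\|\Pi_{[R,n)}P_{[0,n)}e_{-m}\big\|_\varepsilon^2 .
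\end{equation}
By Theorem~\ref{thm:trunc} and Lemma~\ref{lem:innov}, the $m$th term is at most $Cm^{-1-2\varepsilon}$, uniformly in $R$ and $n$. This proves the first statement.

For the second, $\Pi_{[R,n)}$ vanishes on $\cH_{[0,R)}$, so
\begin{align*}
\big\|\Pi_{[R,n)}P_{[0,n)}e_{-m}\big\|_\varepsilon
&\le C\big\|(P_{[0,n)}-P_{[0,R)})e_{-m}\big\|\\
&\le C\big\|(P_{[0,\infty)}-P_{[0,R)})e_{-m}\big\| .
\end{align*}
For fixed $m$, the last expression does not depend on $n$ and tends to $0$ as $R\to\infty$. Dominated convergence in~\eqref{eq:loss} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $Y$ be the output of an asymmetric memoryless channel whose input is a regular LRD process with Hurst parameter $H$. Then there is a real constant $c_Y$ such that, as $n\to\infty$,
\[
E_n(Y)=\frac{(2H-1)^2}{8}\log n+c_Y+o(1),\qquad
\delta_n(Y)\sim\frac{(2H-1)^2}{8n}.
\]
\end{theorem}

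\begin{proof}
Let $B=[0,n)$. Both $X_{<0}\to X_B\to Y_B$ and $Y_{<0}\to X_{<0}\to Y_B$ are Markov chains. Adding and subtracting $I(X_{<0};Y_B)$ therefore gives
\begin{equation}\label{eq:split}
E_n(X)-E_n(Y)=L(0,n)+I(X_{<0};Y_B\mid Y_{<0}).
\end{equation}
We show that both terms converge.

For any $R\ge1$, the chain rule and stationarity give
\[
L(0,n)=I(X_{[-R,0)};X_B)-I(X_{[-R,0)};Y_B)+L(R,R+n).
\]
The two mutual informations are non-decreasing in $n$. By time reversal they are bounded by $E_R(X)$, so they converge. By Lemma~\ref{lem:loss}, the last term is small uniformly in $n$ when $R$ is large. Hence $L(0,n)$ is a Cauchy sequence.

The second term of~\eqref{eq:split} is non-decreasing in $n$. It is at most
\begin{align*}
I(X_{<0};X_B\mid Y_{<0})
&=\lim_{k\to\infty}\big[I(X_{[-k,0)};X_B)-I(Y_{[-k,0)};X_B)\big]\\
&=\lim_{k\to\infty}I(X_B;X_{[-k,0)}\mid Y_{[-k,0)})\le\sup_kL(0,k),
\end{align*}
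where the last step uses time reversal. So it also converges. Together with~\eqref{eq:gauss}, this proves the expansion of $E_n(Y)$.

Fix $b>1$. The expansion shows that $E_{\lfloor bn\rfloor}(Y)-E_n(Y)$ and $E_n(Y)-E_{\lfloor n/b\rfloor}(Y)$ both tend to $\kappa\log b$. Since $\delta_n(Y)$ is non-increasing,
\[
\frac{\kappa\log b}{b-1}\le\liminf_{n\to\infty} n\delta_n(Y)\le\limsup_{n\to\infty} n\delta_n(Y)\le\frac{\kappa\log b}{1-1/b}.
\]
Letting $b\downarrow1$ gives $n\delta_n(Y)\to\kappa$.
\end{proof}

\begin{corollary}
Let $X$ be a regular LRD process, and let $Y_t=G(X_t)$, where $G$ is measurable, takes finitely many values and is not almost everywhere even. Then the Shannon entropy satisfies
\[
h(Y_1,\dots,Y_n)=nh_Y+\frac{(2H-1)^2}{8}\log n+c_Y+o(1).
\]
\end{corollary}

\begin{proof}
The channel defined by $G$ is asymmetric, and $h(Y_1,\dots,Y_n)=nh_Y+E_n(Y)$.
\end{proof}

\begin{remark}
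The theorem covers every non-constant monotone quantiser, additive independent and identically distributed noise of any distribution, and Poisson counts with mean $e^{X_t}$. It also covers outputs that are not LRD. The stochastic volatility model $Y_t=e^{X_t}\xi_t$, with independent standard normal $\xi_t$, is uncorrelated. For a binary example, take $\gamma(0)=1$ and
\[
Y_t=\sgn\big(X_t(X_t^2-2\log2)\big).
\]
This is an odd function of $X_t$, and $\E X_tY_t=0$. Hence every function of $Y_t$ has autocovariance $O(k^{-3\alpha})$, which is summable for $H<5/6$. Nevertheless, the limit of $n\delta_n(Y)$ determines the Hurst parameter of the hidden process.
\end{remark}

\section{Excess entropy for symmetric channels}

A symmetric channel hides the overall sign of the input, but this alone costs at most $\log2$ nats. We show that it also loses a fixed amount of information at each of a geometric sequence of scales. The reason is that the signs on a long block with random end points can be reversed without making the sample path look atypical.

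\subsection{Reversing the signs on a random block}

Let $\Prob$ be the distribution of $X$. For finite $S$, let $\sigma_S$ reverse the signs of the coordinates in $S$, and let $\Prob_S$ be the distribution of $\sigma_SX$. Define
\[
\cJ(S)=\tfrac12\log\det\Gamma_S(f)+\tfrac12\log\det\Gamma_S(1/f),\qquad\cJ(\emptyset)=0 .
\]
Let $\Sigma_S$ be the conditional covariance matrix of $X_S$ given $X_{S^c}$. We recall that $\Sigma_S=\Gamma_S(1/f)^{-1}$. Indeed, the functions $e^{it\lambda}/f$, $t\in S$, span the orthogonal complement of $\cH_{S^c}$, are biorthogonal to the $X_t$, and have Gram matrix $\Gamma_S(1/f)$.

\begin{lemma}\label{lem:flip}
The measures $\Prob_S$ and $\Prob$ are equivalent. Let $w_S=e^{\cJ(S)}(d\Prob_S/d\Prob)^{1/2}$. Then $w_S\Prob$ is a probability measure, under which $X_S$ is $\mathcal N(0,\Sigma_S)$ and independent of $X_{S^c}$. Moreover,
\[
\E[w_Sw_{S'}]=\exp\big(\cJ(S)+\cJ(S')-\cJ(S\triangle S')\big).
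\]
\end{lemma}

\begin{proof}
Let $M=\E[X_S\mid X_{S^c}]$. Under $\Prob$ and $\Prob_S$ the distribution of $X_{S^c}$ is the same, and the conditional distributions of $X_S$ are $\mathcal N(M,\Sigma_S)$ and $\mathcal N(-M,\Sigma_S)$. The geometric mean of these two densities is the $\mathcal N(0,\Sigma_S)$ density multiplied by $\exp(-\frac12M^{\mathsf T}\Sigma_S^{-1}M)$. Since $M$ has covariance $\Gamma_S(f)-\Sigma_S$, this factor has mean
\[
\det\big(\Sigma_S^{-1}\Gamma_S(f)\big)^{-1/2}=e^{-\cJ(S)} .
\]
This proves the statements about $w_S\Prob$, and shows that $\int\sqrt{d\Prob\,d\Prob_S}=e^{-\cJ(S)}$. Applying the bijection $\sigma_S$ gives $\int\sqrt{d\Prob_S\,d\Prob_{S'}}=\int\sqrt{d\Prob\,d\Prob_{S\triangle S'}}$, and the last formula follows.
\end{proof}

For a single long block the second moment of $w_S$ is large. Averaging over the end points makes it bounded.

\begin{lemma}\label{lem:second}
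For integers $K\ge3$ and $\ell\ge1$, let $W$ be the average of $w_S$ over the $\ell^2$ blocks
\begin{equation}\label{eq:blocks}
S=[u,v),\qquad \ell\le u<2\ell,\quad K^2\ell\le v<(K^2+1)\ell .
\end{equation}
Then $\E W^2\le C_K$, where $C_K$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:widom} to $f$ and to $1/f$. The linear terms cancel, so every block $B$ has
\[
\cJ(B)=d^2\log(1+|B|)+O(1).
\]
For $S=[u,v)$ and $S'=[u',v')$ as in~\eqref{eq:blocks}, the set $S\triangle S'$ is the union of two possibly empty blocks $B_1$ and $B_2$. Their lengths are $|u-u'|<\ell$ and $|v-v'|<\ell$, and their distance is at least $\ell$.

The quantity $\cJ(B_1)+\cJ(B_2)-\cJ(B_1\cup B_2)$ is the sum of the mutual informations between these blocks for the processes with spectral densities $f$ and $1/f$. It is bounded, by Lemma~\ref{lem:sep} applied to each process. Lemma~\ref{lem:flip} now gives
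\[
\E[w_Sw_{S'}]\le C_K\Big(\frac{\ell}{1+|u-u'|}\Big)^{d^2}\Big(\frac{\ell}{1+|v-v'|}\Big)^{d^2}.
\]
The average of the right hand side is bounded, because $d^2<1$.
\end{proof}

\subsection{Growth of the excess entropy}

\begin{theorem}\label{thm:gap}
For every regular LRD process there is $\Delta>0$ such that the output $Y$ of every symmetric memoryless channel satisfies
\[
\limsup_{n\to\infty}\frac{E_n(Y)}{\log n}\le\frac{(2H-1)^2}{8}-\Delta .
\]
\end{theorem}

\begin{proof}
The output of a symmetric channel can be generated from $|X_t|$. By data processing it suffices to treat $Y_t=|X_t|$. Let $B=[0,n)$. We will find an integer $K$ and $c>0$ such that
\begin{equation}\label{eq:scale}
I\big(X_{[-K\ell,-\ell)};X_B\mid Y_B,X_{[-\ell,0)}\big)\ge c\qquad\text{whenever } \ell\ge1,\ n\ge2K^2\ell .
\end{equation}
Summing over $\ell=1,K,K^2,\dots$ with the chain rule then gives $L(0,n)\ge c\log n/\log K-C$. The identity~\eqref{eq:split} holds for every channel, so $E_n(Y)\le E_n(X)-L(0,n)$, and the theorem follows from~\eqref{eq:gauss}.

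We first find a variable in the past whose conditional mean depends substantially on each block in~\eqref{eq:blocks}. Let $\psi$ and $\chi$ be the sums of $X_t$ over $[-K\ell,0)$ and $[K\ell,2K\ell)$, normalised to have variance one. By~\eqref{eq:cov}, $\langle\psi,\chi\rangle$ has a positive limit as $K\ell\to\infty$. So there is $c_0>0$ with $\langle\psi,\chi\rangle\ge c_0$ for all large $K$ and all $\ell$.

Let $\mu=P_{[-\ell,n)}\psi$, so that $\langle\mu,\chi\rangle=\langle\psi,\chi\rangle$. For $S=[u,v)$ as in~\eqref{eq:blocks}, write
\[
\mu=\Pi_{[-\ell,u)}\mu+\Pi_S\mu+\Pi_{[v,n)}\mu .
\]
The three terms have bounded norms, by Theorem~\ref{thm:trunc}. The block $[-\ell,u)$ has length at most $3\ell$, and distance at least $(K-2)\ell$ from $[K\ell,2K\ell)$. The latter block has length $K\ell$, and distance at least $(K^2-2K)\ell$ from $[v,n)$. By Lemma~\ref{lem:sep}, the first and third terms have covariance $O(K^{-\varepsilon})$ with $\chi$. We may therefore fix $K$ so large that
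\begin{equation}\label{eq:middle}
\|\Pi_S\mu\|\ge\langle\Pi_S\mu,\chi\rangle\ge c_0/2
\end{equation}
for all $\ell$, all $n\ge2K^2\ell$ and all $S$ in~\eqref{eq:blocks}.

Given $X_{[-\ell,n)}$, the distribution of $\psi$ is $\mathcal N(\mu(X),\varsigma^2)$, with $0<\varsigma\le1$. Fix a version of its conditional distribution given $\mathcal O=(Y_B,X_{[-\ell,0)})$. Let $\Phi(X)$ be the total variation distance between these two distributions. By data processing and Pinsker's inequality, the left hand side of~\eqref{eq:scale} is at least
\[
I(\psi;X_B\mid\mathcal O)\ge2\,\E\Phi^2 .
\]

The map $\sigma_S$ leaves $\mathcal O$ unchanged, and changes $\mu(X)$ by $-2V_S$, where $V_S=(\Pi_S\mu)(X)$. Let $\zeta(x)$ be the standard normal probability of the real interval $[-|x|,|x|]$. Two normal distributions with variance $\varsigma^2$ and means differing by $2x$ are at total variation distance $\zeta(x/\varsigma)\ge\zeta(x)$. The triangle inequality gives
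\[
\Phi(X)+\Phi(\sigma_SX)\ge\zeta(V_S).
\]
By Lemma~\ref{lem:flip}, the measure $w_S\Prob$ is invariant under $\sigma_S$. Under it, $V_S$ is a zero mean normal variable, whose variance is the conditional variance of $V_S$ given $X_{S^c}$ under $\Prob$. By~\eqref{eq:angle} and~\eqref{eq:middle}, this is at least $(1-\varrho^2)c_0^2/4$. Integrating the last inequality, we obtain $\E[w_S\Phi]\ge c_1$ for a constant $c_1>0$.

Averaging over $S$ gives $\E[W\Phi]\ge c_1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:second}, $\E\Phi^2\ge c_1^2/C_K$. This proves~\eqref{eq:scale}.
\end{proof}

We can now say exactly which channels preserve the Gaussian rate.

\begin{corollary}
For a regular LRD input and a memoryless channel, the following are equivalent:
\begin{enumerate}
\item[(i)] the channel is asymmetric;
\item[(ii)] $n\delta_n(Y)\to(2H-1)^2/8$;
\item[(iii)] $E_n(X)-E_n(Y)$ is bounded;
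\item[(iv)] $\limsup_n E_n(Y)/\log n=(2H-1)^2/8$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and~\eqref{eq:gauss}, (i) implies (ii) and (iii). Each of these implies (iv), and (iv) implies (i) by Theorem~\ref{thm:gap}.
\end{proof}

Finally, we show that the logarithmic order in Theorem~\ref{thm:gap} cannot be improved when $H>3/4$. This is the range in which \citet{rosenblatt1961} found that the squares of an LRD Gaussian process are not strongly mixing.

We use the following case of Theorem~1 of \citet{chen2015}. Suppose that $Z_1,\dots,Z_N$ are jointly Gaussian zero mean vectors, and that their joint covariance matrix is at most twice its block diagonal part. Then, for non-negative functions $g_j$,
\begin{equation}\label{eq:holder}
\E\prod_jg_j(Z_j)\le\prod_j\big(\E g_j(Z_j)^2\big)^{1/2}.
\end{equation}

\begin{theorem}\label{thm:positive}
Let $Y$ be the output of a non-trivial symmetric memoryless channel whose input is a regular LRD process with $H>3/4$. Then
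\[
0<\liminf_{n\to\infty}\frac{E_n(Y)}{\log n}\le\limsup_{n\to\infty}\frac{E_n(Y)}{\log n}<\frac{(2H-1)^2}{8}.
\]
\end{theorem}

\begin{proof}
Only the first inequality remains to be proved. Choose a bounded $\phi$ with $\E\phi(Y_0)=0$ for which the even function $q(x)=\E[\phi(Y_0)\mid X_0=x]$ is not almost everywhere zero. Define $a_m$ and $p\ge2$ as in Lemma~\ref{lem:level}. For standard normal $Z_0,Z_1$ with correlation $\rho$, the Taylor expansion used there gives
\[
\frac{\partial^2}{\partial\tau^2}\Big|_{\tau=0}\E\big[q(Z_0+\tau)q(Z_1+\tau)\big]=\frac{2a_p^2}{(p-1)!}\rho^{p-1}+O(\rho^p),
\]
since the coefficient of $\rho^m$ is $2(a_{m+1}^2+a_ma_{m+2})/m!$. Fix $k$ so that this is non-zero for $\rho=\gamma(k)$, and let $F_t$ be $\phi(Y_t)\phi(Y_{t+k})$ minus its mean.

Write the second chaos of $\E[F_t\mid X]$ as $\sum_{i,j\in\{0,k\}}c_{ij}(X_{t+i}X_{t+j}-\gamma(i-j))$. The derivative above equals $2\sum c_{ij}$, so $\sum c_{ij}\ne0$. By~\eqref{eq:cov}, this chaos has autocovariance asymptotic to $2(\sum c_{ij})^2c_\gamma^2t^{-2\alpha}$ at lag $t$. The odd chaoses vanish, so the rest of $F_t$ has autocovariance $O(t^{-4\alpha})$.

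For $\ell>k$, consider the sums $\ell^{\alpha-1}\sum F_t$ over $[-3\ell,-2\ell)$ and over $[\ell,2\ell)$. Since $2\alpha<1$, each is an element of the second chaos with bounded variance, plus a term that tends to zero in $L^2$. Their covariance has a positive limit. Their squares are uniformly integrable, because the $L^2$ and $L^4$ norms are equivalent on the second chaos.

We truncate both sums at a large fixed level, centre and rescale. This gives $\beta>0$ and zero mean variables $U_\ell,V_\ell$ with values in $[-1,1]$, such that $\E U_\ell V_\ell\ge\beta$ for all large $\ell$. They are functions of $Y_{[-3\ell,-\ell)}$ and $Y_{[\ell,3\ell)}$, respectively.

Take $\ell_j=K^j$, $j=1,\dots,N$, with $K$ a large integer. By Lemma~\ref{lem:sep}, the correlations between $\cH_{[-3\ell_i,-\ell_i)}$ and $\cH_{[-3\ell_j,-\ell_j)}$ are at most $CK^{-\varepsilon|i-j|}$. For large $K$ the sum of these bounds over $j\neq i$ is at most one, so~\eqref{eq:holder} applies to these blocks. The $U_{\ell_j}$ are independent given $X$. Using $g_j=\E[\exp(t_jU_{\ell_j})\mid X]$, Jensen's inequality and Hoeffding's lemma, we get
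\[
\E\exp\Big(\sum_jt_jU_{\ell_j}\Big)\le\exp\Big(\sum_jt_j^2\Big),\qquad t_j\in\mathbb{R}.
\]
Thus $\exp(t\sum_jU_{\ell_j}V_{\ell_j})$ has mean at most $e^{Nt^2}$ under the product of the distributions of the past and the future. The variational formula for relative entropy now gives
\[
E_n(Y)\ge Nt\beta-Nt^2\qquad\text{for }n\ge3K^N,\ t>0 .
\]
Taking $t=\beta/2$ and $N=\lfloor\log(n/3)/\log K\rfloor$ completes the proof.
\end{proof}

\section{Conclusion}

For regular LRD Gaussian processes, including FGN and invertible ARFIMA, the conditional entropy approaches the entropy rate as $(2H-1)^2/(8n)$. We have shown that no asymmetric memoryless channel improves either the order or the constant. The divergence of the information between past and future therefore persists, at exactly the Gaussian rate, in a wide class of binary, count and volatility processes, including some that are uncorrelated.

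Symmetry under a change of sign is the only obstruction among memoryless channels, and it always lowers the growth of the excess entropy by a positive multiple of $\log n$. For non-trivial symmetric channels and $H>3/4$ the growth is still logarithmic. We have not determined whether $E_n(Y)/\log n$ then converges, or whether its limit points depend on the channel. For symmetric channels with $H\le3/4$ we have proved only the upper bound.

\end{document}
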